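# The Price of Information under State-Based Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

State-based critics bias policy gradients, and the bias is usually attributed to an inability to value information. We ask how much an agent trained with such a critic will in fact pay for information. When observations of strength $\delta$ cost $\kappa$ each, an optimal agent solves a two-door task once $\kappa\ll\delta^2$. We prove that a state-based critic needs $\kappa\ll\delta^3$. Above this threshold, every fixed point is asymptotically no better than guessing, for any number of states and any fixed trace parameter $\lambda<1$. Below it, natural actor-critic solves two-door tasks whose observations come in several strengths. The classic Tiger problem is far worse: with an exact one-step critic, the evidence that the agent learns to wait for grows only like the iterated logarithm of $1/\kappa$. Adding noise to the sensor removes this failure. Finally, giving the critic one bit of history restores a fixed point whose risk is within a constant factor of optimal.

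## 1 Introduction

Centralized training often pairs an actor that sees histories with a critic that sees only the state. Lyu et al. (2022) proved that the resulting gradient can be biased. Drawing on the Dec-Tiger problem, they also argued that state values give the actor no reason to gather information. The bias theorem does not imply this second claim. A state value averages over informed and uninformed histories, so it does improve when the policy becomes better informed. Whether this is enough to sustain information gathering is a quantitative question. We answer it for tasks in which an agent listens and then decides.

First, we show that at every fixed point, the agent's *total* spending on observations is bounded by the effect of *one* observation. It can therefore afford about $\delta/\kappa$ observations, while a reliable decision takes about $1/\delta^2$. This gives the cubic threshold.

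Second, we follow training from the uniform policy and show that the threshold is attained. Progress comes from episodes whose last observation carries the agent past its stopping threshold. In the Tiger problem the evidence lands exactly on the threshold, and one-step training slows to an iterated-logarithm pace.

We also compare two additions to the critic's input. A clock leaves the cubic threshold in place, whereas one bit of history removes it.

## 2 Related Work

Baisero and Amato (2022) and Lyu et al. (2022) establish the bias of state-based critics. Lyu et al. (2023) extend the analysis to state values defined by a Bellman equation, and Amato (2024, Section 4.6) argues informally that such critics lead to guessing in Dec-Tiger. Positive results concern critics that also receive the history or the actor's memory (Cai et al. 2024; Lambrechts, Ernst, and Mahajan 2025; Louette et al. 2026). To our knowledge, no earlier work determines how much information a state-only critic buys. The closest analysis in spirit is that of Gözel (2026), who locates the rest point of an *observation*-based critic in a linear-quadratic problem and finds that it depends on the sampling period.

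Our fixed points resemble valuation equilibria, in which different situations share one empirical value (Jehiel and Samet 2007; Jehiel and Satpathy 2024). The mechanism behind our first theorem is a form of adverse selection (Akerlof 1970). Jehiel and Steiner (2020) study sampling in which continuing means starting afresh, which is how a one-step critic prices it. He (2022) derives early stopping from a different misspecification. Our random-walk tools are those of Wald (1947).

## 3 Preliminaries

### 3.1 Listening Problems

A hidden state $s$ is drawn from a full-support prior $b_0$ on a finite set and never changes. At each step the agent either listens (action $\mathrm L$) or makes one of finitely many decisions. Listening costs $\kappa>0$ and returns an independent observation $o\sim O(\cdot\mid s)$ from a finite set. Decision $d$ ends the episode with loss $\ell_d(s)\in[0,1]$. The sensor has *strength* $\delta>0$ if
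$$O(o\mid s)\le e^\delta O(o\mid s')\qquad\text{for all }o,s,s'.$$
These problems are Dec-POMDPs with one agent. They also describe teams controlled by a joint actor.

All values are undiscounted costs. We write $b_h$ for the posterior at history $h$, $\tau$ for the number of listens, and $\ell$ for the final loss. We consider policies with $\mathbb E\tau^2<\infty$. The *risk* is $R(\pi)=\mathbb E[\ell+\kappa\tau]$, and its optimum is $R^*$. Guessing achieves $R_0=\min_d\langle b_0,\ell_d\rangle$.

In a *two-door problem*, $s=\pm1$ is uniform, the wrong door has loss 1, the right door has loss 0, and the sensor is symmetric. We identify an observation with its log-likelihood ratio $y$, so that
$$O(y\mid +)=O(-y\mid -)=e^yO(y\mid -),\qquad \max|y|=\delta .$$
The *evidence* $x$ is the sum of the observations so far. Opening the likelier door has expected loss $\varepsilon(x)=1/(1+e^{|x|})$.

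Let $\beta>0$ be a lower bound on the probabilities of $y=\delta$ and $y=-\delta$ in either state. Two kinds of sensor matter:

- The *Tiger sensor* with accuracy $p$ has only $y=\pm\delta$, where $e^\delta=p/(1-p)$ (Kaelbling, Littman, and Cassandra 1998).
- A *graded sensor* also gives each of $y=\pm\alpha\delta$ probability at least $\beta$ in either state, for some $\alpha\in(0,1)$.

Unless stated otherwise, $c$, $C$ and implicit constants depend only on $\alpha$ and $\beta$. The classical benchmark, recalled in Appendix A.2, is
$$R^*=\Theta\Big(\frac{\kappa}{\delta^2}\log\frac{\delta^2}{\kappa}\Big)\qquad\text{for }\kappa\le\delta^2/2. \tag{1}$$

### 3.2 State-Based Critics

Let $\eta(h,s)$ be the probability that the state is $s$ and history $h$ is reached. The on-policy distribution is $\rho=\eta/(1+\mathbb E\tau)$. A critic supplies the actor with an expected cost estimate $q(h,a)$. All critics below are exact.

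The *averaged critic* is the state value of Lyu et al. (2022):
$$Q(s,a)=\mathbb E_{h\sim\rho(h\mid s)}\big[Q^\pi(h,s,a)\big],\qquad q(h,a)=\langle b_h,Q(\cdot,a)\rangle. \tag{2}$$
Here $Q^\pi(h,s,a)$ is the expected cost of taking $a$ at $(h,s)$ and then following $\pi$.

The *TD($\lambda$) critic* uses the returns $G_\tau=\ell$ and $G_t=\kappa+(1-\lambda)V(s)+\lambda G_{t+1}$, with
$$\mathbb E\Big[\sum_{t\le\tau}(G_t-V(s))\,\Big|\,s\Big]=0,\qquad q(h,a)=\mathbb E[G_t\mid h,a]. \tag{3}$$
This is generalized advantage estimation (Schulman et al. 2016). For $\lambda=0$ it is the one-step estimate used in the experiments of Lyu et al. (2022), and $V(s)=\mathbb E[\ell+\kappa\tau\mid s]$. Every critic has $q(h,d)=\langle b_h,\ell_d\rangle$.

### 3.3 Fixed Points and Training

A policy is a *fixed point* if, at every history it reaches, it uses only actions that minimize $q(h,\cdot)$. These are the rest points of the projected state-based gradient for a tabular actor.

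By *training* we mean the natural gradient flow (Kakade 2001) of a tabular softmax actor. The logit of $(h,a)$ starts at zero and has derivative $-q(h,a)$. We write $\pi_u$ for the policy at training time $u$.

Consider a two-door problem with the averaged or TD(0) critic. For a policy that is symmetric under exchanging the doors, $q(h,\mathrm L)$ is a single number $F(\pi)$. Training preserves this symmetry (Appendix A.3). Thus $\pi_u$ gives listening, the likelier door and the other door the weights
$$e^{-um_u},\quad e^{-u\varepsilon(x)},\quad e^{-u(1-\varepsilon(x))},\qquad\text{where } m_u=\frac1u\int_0^uF(\pi_w)\,dw. \tag{4}$$
When $m_u\le1/2$, the *learned threshold* $A_u\ge0$ is defined by $\varepsilon(A_u)=m_u$. Listening is the most probable action when $|x|<A_u$.

## 4 Information Gathering with State Values

### 4.1 Fixed-Point Analysis

Our first result holds for every prior, loss and number of states.

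**Theorem 1.** *Let $\pi$ be a fixed point in a listening problem.*

*(a) For the averaged critic, $\kappa\,\mathbb E\tau\le2(e^\delta-1)+\sqrt{2e^\delta\kappa}$.*

*(b) For the TD($\lambda$) critic with $\lambda<1$, $\kappa\,\mathbb E\tau\le2(e^\delta-1)/(1-\lambda)$. For $\lambda=0$,*
$$\kappa\,\mathbb E\tau\le(e^\delta-1)\,\mathbb E\ell. \tag{5}$$
(Proof in Appendix A.1.)

The critic prices listening by the average outcome of a pool of histories. An agent leaves the pool as soon as its own best decision beats that price, so it beats the price by at most one observation's worth. Because the critic is correct on average, this margin has to cover the whole listening bill.

**Corollary 1.1.** *If $\delta\le1$ and $\kappa\le\delta^2$, every fixed point satisfies*
$$R(\pi)\ge R_0-\sqrt{\frac{\delta^3}{(1-\lambda)\kappa}},$$
*where we set $\lambda=0$ for the averaged critic.* (Proof in Appendix A.1.)

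For instance, take $\kappa=\delta^{5/2}$ in a two-door problem and let $\delta\to0$. The optimal risk tends to 0, while every fixed point has risk at least $1/2-O(\delta^{1/4})$.

**Example.** In episodic Tiger, the *lead* is $|x|/\delta$. Write $\varepsilon_k=\varepsilon(k\delta)$. The rule that stops at lead $k\ge1$ has $\mathbb E\tau=k(1-2\varepsilon_k)/(2p-1)$. It is a TD(0) fixed point exactly when
$$\kappa(1+\mathbb E\tau)\le\varepsilon_{k-1}-\varepsilon_k .$$
Taking equality and letting $k\to\infty$ shows that the constant in (5) is sharp.

With $p=0.85$ and the usual rewards $+10$, $-100$ and $-1$, the best lead is 3. In reward units, this rule spends $4.24$ on listening and loses $0.60$ to errors. Inequality (5) permits spending only $2.81$, so the optimal policy is not a TD(0) fixed point.

### 4.2 Learning Analysis

State-based critics do teach information gathering when it is cheap enough, and the exponent 3 is exact.

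**Theorem 2.** *There is $c_0=c_0(\alpha,\beta)>0$ with the following property. Take a graded sensor, $\kappa\le c_0\delta$, and either the averaged or the TD(0) critic. For all sufficiently large $u$, the learned threshold exists and satisfies*
$$c_0\frac{\delta^3}{\kappa}\le A_u(e^{A_u}-1)\le3\frac{\delta^3}{\kappa},\qquad R(\pi_u)=e^{O(\delta)}\,\varepsilon(A_u).$$
*Some threshold policy satisfying the same bounds is a fixed point.* (Proof in Appendix A.3.)

**Corollary 2.1.** *Under these assumptions, as $\delta\to0$, the long-run risk tends to $0$ if $\kappa/\delta^3\to0$ and to $1/2$ if $\kappa/\delta^3\to\infty$. For $\kappa\le\delta^3/2$ it is*
$$\Theta\Big(\frac{\kappa}{\delta^3}\log\frac{\delta^3}{\kappa}\Big).$$
(Follows by solving for $A_u$.)

Comparing with (1), the agent does as well as an optimal agent that is charged $\kappa/\delta$ per observation.

The learned threshold rises because stopping episodes overshoot it, which makes listening look slightly better than stopping at the threshold. The Tiger sensor moves the lead one step at a time, so the agent passes its stopping lead only through exploration. That exploration decays exponentially during training.

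To state the consequence, let $\operatorname{tow}(0)=1$, $\operatorname{tow}(n+1)=e^{\operatorname{tow}(n)}$, and $\log^*z=\min\{n\ge0:\operatorname{tow}(n)\ge z\}$.

**Theorem 3.** *Fix a Tiger sensor with $p\in(1/2,1)$, and let constants depend on $p$.*

*(a) With the TD(0) critic, uniformly over $u\ge1$ and $\kappa\in(0,1]$,*
$$R(\pi_u)=\Theta\Bigg(\Big(\frac{1-p}{p}\Big)^{\log^*\min\{u,\,1/\kappa\}}\Bigg).$$

*(b) With the averaged critic, $\limsup_{u\to\infty}R(\pi_u)=O(\kappa\log^2(1/\kappa))$ as $\kappa\to0$.*

(Proof in Appendix A.4.)

The averaged critic escapes because it also evaluates listening at histories where the policy stops. The two standard forms of state-based critic can therefore behave very differently on the same task.

**Corollary 3.1.** *For fixed $p$, degrading the Tiger sensor can reduce the long-run risk of TD(0) training from $\Theta(e^{-\delta\log^*(1/\kappa)})$ to $\Theta(\kappa\log(1/\kappa))$ as $\kappa\to0$.*

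*Proof.* With probability $1/2$, pass the observation through a binary symmetric channel that halves its log-likelihood ratio, and tell the agent that this was done. The resulting sensor is graded with $\alpha=1/2$ and $\beta=(1-p)/2$. Apply Corollary 2.1. ∎

### 4.3 Additional Critic Inputs

The critics above merge time steps as well as histories. A *timed* TD(0) critic keeps a separate value $V_t(s)$ for each step. A *one-bit* critic replaces $\rho(h\mid s)$ in (2) by $\rho(h\mid s,z)$, where $z$ is the sign of $x$, chosen by a fair coin when $x=0$.

**Theorem 4.** *(a) With the Tiger sensor and the timed TD(0) critic, every symmetric fixed point has risk at least $1/2-2\delta-\sqrt{\delta^3/\kappa}$.*

*(b) In every two-door problem with $\kappa\le c\delta^2$, the one-bit critic has a fixed point with risk $O(R^*)$.*

(Proof in Appendix A.5.)

## 5 Discussion

### 5.1 Choice of Time Step

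Suppose a simulator refines its time step $\Delta t$ while keeping the physical task fixed. For diffusive evidence this means $\delta\propto\sqrt{\Delta t}$ and $\kappa\propto\Delta t$. If $\kappa/\delta^2$ is a small constant, the optimal risk stays small. By Corollary 1.1, every fixed point gains only $O(\Delta t^{1/4})$ over guessing, for any fixed $\lambda<1$. The suitability of a state-based critic thus depends on how finely information arrives, as well as on whether the task requires it.

### 5.2 Limitations

We analyze exact critics and expected updates of tabular actors, and we report no experiments. Theorems 2 and 3 concern natural gradients, and other optimizers may explore differently. We do not claim that the dependence on $\lambda$ is sharp. Theorem 4(b) shows that a good fixed point exists, without showing that training reaches it. Teams with private observations are not covered, because a teammate's actions also carry evidence.

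## 6 Conclusion

In listening problems, a state-based critic credits information gathering only with the effect of the last observation. This moves the cost threshold from $\delta^2$ to $\delta^3$. It also makes learning depend on overshoot, so that a noisier sensor can produce a much better policy. In two-door problems, a critic that knows which door the actor favors already supports the optimal order of risk.

## Appendix A: Proofs

### A.1 Spending at Fixed Points

*Proof of Theorem 1.* We may assume that $\pi$ listens at the empty history with positive probability. Then every final history follows, by at most one observation, a reached history at which $\pi$ may listen. Write $b_\tau$ and $d$ for the final posterior and decision.

Bayes' rule multiplies the coordinates of a belief by factors whose ratios are at most $e^\delta$. So if $b'$ follows $b$ by at most one observation and $f,g\ge0$,
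$$\langle b,f\rangle\le\langle b,g\rangle\ \Longrightarrow\ \langle b',f\rangle\le e^\delta\langle b',g\rangle. \tag{6}$$

(a) Let $v=Q(\cdot,\mathrm L)$. Wherever $\pi$ listens, $\langle b_h,v\rangle$ is at most the expected loss of every decision. In particular $v$ is finite, and (6) gives
$$\langle b_\tau,v\rangle\le e^\delta\langle b_\tau,\ell_d\rangle\le e^\delta .$$

By (2), $\sum_{h,s}\eta(h,s)\,[v(s)-Q^\pi(h,s,\mathrm L)]=0$. Split each weight $\eta(h,s)$ according to whether $\pi$ listens or stops at $h$. The listening part equals
$$\mathbb E\sum_{t<\tau}\big[v(s)-\ell-\kappa(\tau-t)\big]\le(e^\delta-1)\,\mathbb E\tau-\frac\kappa2(\mathbb E\tau)^2 .$$
The stopping part is at most $\mathbb E\langle b_\tau,v\rangle\le e^\delta$, because costs are nonnegative. Hence $X=\kappa\,\mathbb E\tau$ satisfies $X^2\le2(e^\delta-1)X+2e^\delta\kappa$, which implies the claim.

(b) Let $z_n=\sum_{i<n}\lambda^i$, with $0^0=1$. Unrolling the return gives
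$$G_t-V(s)=\kappa z_{\tau-t}-\lambda^{\tau-t}(V(s)-\ell).$$
Thus (3) becomes
$$\mathbb E\big[z_{\tau+1}(V(s)-\ell)\mid s\big]=\kappa\,\mathbb E\Big[\sum_{n\le\tau}z_n\,\Big|\,s\Big], \tag{7}$$
and in particular $V\ge0$.

Let $M\in[0,1]$ be the least number such that $\langle b_\tau,V-\ell_d\rangle\le M\langle b_\tau,V\rangle$ almost surely. At a reached history where $\pi$ may listen, conditioning on the final history gives $q(h,\mathrm L)\ge(1-\lambda M)\langle b_h,V\rangle$. Every decision at $h$ therefore has at least this expected loss.

By (6) and the minimality of $M$, we get $1-M\ge e^{-\delta}(1-\lambda M)$. Rearranging,
$$\frac M{1-M}\le\mu:=\frac{e^\delta-1}{1-\lambda}.$$
So $\langle b_\tau,V-\ell_d\rangle\le\mu\langle b_\tau,\ell_d\rangle$, and (7) yields
$$\kappa\,\mathbb E\sum_{n\le\tau}z_n\le\mu\,\mathbb E[z_{\tau+1}\ell].$$

For $\lambda=0$ this is (5). In general, concavity of $z_n$ gives $\sum_{n\le\tau}z_n\ge\tau z_{\tau+1}/2$. Since $z_n$ is nondecreasing, $\mathbb E[\tau z_{\tau+1}]\ge\mathbb E\tau\,\mathbb Ez_{\tau+1}$. Using $\ell\le1$, we obtain $\kappa\,\mathbb E\tau\le2\mu$. ∎

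*Proof of Corollary 1.1.* Theorem 1 gives $\kappa\,\mathbb E\tau\le6\delta/(1-\lambda)$. For consecutive beliefs $b,b'$, the function $Z(s)=\log(b(s)/b'(s))$ ranges over an interval of length at most $\delta$. Hoeffding's lemma gives
$$0=\log\mathbb E_{b'}e^Z\le-\mathrm{KL}(b'\|b)+\delta^2/8 .$$
By the chain rule, the mutual information between $s$ and $d$ is at most $\delta^2\,\mathbb E\tau/8$. A decision independent of $s$ has expected loss at least $R_0$. Pinsker's inequality therefore gives $\mathbb E\ell\ge R_0-\frac\delta4\sqrt{\mathbb E\tau}$, and the claim follows. ∎

### A.2 Threshold Rules

The remaining proofs concern two-door problems. Note that $\delta\le\log(1/\beta)$. Put $\psi(x)=x\tanh(x/2)$, so that $\mathbb E[sx\mid h]=\psi(x)$. The drift $I=\mathbb E[sy]=\mathbb E\psi(y)$ satisfies $c\delta^2\le I\le\delta^2/2$.

Given $s$, the process $sx_t-It$ is a martingale. So a run that starts at evidence $x$ and has $N$ listens, with $\mathbb EN<\infty$, satisfies Wald's identity
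$$I\,\mathbb EN=\mathbb E\psi(x_{\rm end})-\psi(x). \tag{8}$$
We also use the following elementary facts for $A,r\ge0$:
$$e^{-r}\le\frac{\varepsilon(A+r)}{\varepsilon(A)}\le e^{-r/2},\qquad \frac{\psi(A)}{\varepsilon(A)}=A(e^A-1). \tag{9}$$

By (8), $R^*\ge\min_x[\varepsilon(x)+\kappa\psi(x)/I]$. Splitting at $|x|=\frac12\log(\delta^2/\kappa)$ gives the lower bound in (1). Stopping when $|x|\ge\log(\delta^2/\kappa)$ gives the upper bound.

An *$A$-rule* is a symmetric policy that listens when $|x|<A$, opens the likelier door when $|x|>A$, and mixes these two with a fixed probability when $|x|=A$. A $0$-rule must listen at $x=0$ with probability at least $1/3$.

Define $T(A)=1+\psi(A+2\delta)/I$. Since $\psi(2x)\le4\psi(x)$, we have $\psi(A+2\delta)\le4\psi(A)+8\delta^2$. Together with $e^A\le e+2A(e^A-1)$, this gives
$$T(A)\le C\varepsilon(A)\big(1+A(e^A-1)/\delta^2\big). \tag{10}$$

**Lemma 1.** *For every $A$-rule and either the averaged or the TD(0) critic,*
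$$F-\varepsilon(A)\ge\varepsilon(A)\big(\kappa A(e^A-1)/\delta^2-2\delta\big). \tag{11}$$
*If the sensor is graded, then*
$$F-\varepsilon(A)\le\kappa T(A)-c\delta\varepsilon(A). \tag{12}$$
*For the averaged critic and any sensor,*
$$F-\varepsilon(A)\le\kappa T(A)-c\delta\varepsilon(A)/T(A). \tag{13}$$

*Proof.* By symmetry, $F$ is the expected cost of a *trial run*. For TD(0), the trial pays $\kappa$ and starts a fresh episode. For the averaged critic, it draws $(h,s)\sim\rho$, listens once, and follows the policy.

Every trial ends with $A\le|x|\le A+2\delta$. By (8), its expected number of payments is at most $T(A)$. That number is also at least $\mathbb E\tau/2\ge\psi(A)/(2I)$. For the averaged critic, the lower bound follows by counting only the visits at which the policy itself listens:
$$\frac{\mathbb E[\tau(\tau+1)/2]}{1+\mathbb E\tau}\ge\frac{\mathbb E\tau}2 .$$
These facts and (9) prove (11).

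For (12), consider the first observation requested at $|x|\ge A-\delta$. There always is one, except for TD(0) with $A=0$, where there is one with probability at least $1/3$. From that point, suppose the evidence moves outward by $\alpha\delta$ while $|x|<A-\alpha\delta$, and then outward by $\delta$. This has probability at least $\beta^{1+1/\alpha}$. The rule keeps listening along this path and stops with $|x|\ge A+(1-\alpha)\delta$. By (9), the expected loss is at most $(1-c\delta)\varepsilon(A)$.

For (13), the history drawn from $\rho$ has $|x|\ge A$ with probability at least $1/(1+\mathbb E\tau)\ge1/T(A)$. With probability at least $\beta$, the forced observation then moves outward by $\delta$, and the trial stops. ∎

We need two compactness facts.

**Continuity.** The evidence takes countably many values, so any sequence of evidence-based policies has a pointwise convergent subsequence. Suppose all these policies stop with probability at least $1/2$ outside a fixed interval. Their run lengths then have uniform geometric tails from every starting point. Hence risks and critic values converge along the subsequence.

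**Intermediate values.** Let $\Gamma(A,\pi)$ be continuous on $A$-rules in this sense. Suppose it is negative on all $A_1$-rules and positive on all $A_2$-rules, where $0<A_1<A_2$. Then it vanishes on some rule with an intermediate threshold. To see this, let $A$ be the supremum of the thresholds in $[A_1,A_2]$ that admit $\Gamma\le0$. Limits from the two sides give $A$-rules with $\Gamma\le0$ and $\Gamma\ge0$. Interpolating their mixing probabilities gives a zero.

### A.3 Training with Graded Sensors

*Proof of Theorem 2.* The logits remain linear in the belief, so training is an ordinary differential equation for the two listening coefficients. These are integrals of nonnegative costs. On bounded intervals of $u$, each step therefore ends the episode with probability bounded below, and the right-hand side is smooth and bounded. The solution is thus global and unique, and uniqueness makes it symmetric. This proves (4). Also $m_u\ge\kappa$, because $F\ge\kappa$.

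*Step 1: eventually $m_u\le1/2$.* Let $\theta=u(m_u-1/2)$, so that $\theta'=F-1/2$. While $\theta\ge0$, the two door weights in (4) sum to at least twice the listening weight. A trial then pays at most $3\kappa/2$ in expectation, and its expected loss is at most $1/2$. Hence $\theta(1/\delta)\le3\kappa/(2\delta)\le1$.

Now let $u\ge1/\delta$ and $0\le\theta\le1$. The policy listens at $x=0$ with probability at least $1/7$. So a trial opens a door at $|x|\ge\delta$ with probability at least $2\beta/21$. Given that a door is opened at $x$, the expected loss is
$$\tfrac12-\tfrac g2\tanh(ug/2),\qquad g=\tanh(|x|/2).$$
For $|x|\ge\delta$ this is at most $1/2-c\delta$. Therefore $\theta'\le3\kappa/2-c\delta<0$ if $c_0$ is small. It follows that $\theta\le0$ from some time on. This step did not use the graded assumption.

*Step 2: the drift of $m_u$.* By (4),
$$u\,m_u'=F(\pi_u)-m_u .$$
Suppose $u_n\to\infty$ and $m_{u_n}\to\varepsilon(A)\in[\kappa,1/2]$. By (4) and Step 1, a subsequence of $\pi_{u_n}$ converges to an $A$-rule. Continuity applies, since $\pi_u$ stops with probability at least $1/2$ wherever $\varepsilon(x)\le\kappa$.

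Consequently, suppose $F-\varepsilon(A)$ is negative and bounded away from zero for all rules with $\varepsilon(A)$ in some compact interval. Then for large $u$ we have $m_u'\le-\zeta/u$ whenever $m_u$ is in that interval, for some $\zeta>0$. Since $\int du/u$ diverges, $m_u$ can neither remain in the interval nor enter it from below. The same argument applies with the signs reversed.

By (10) and (12), the drift is negative where $A(e^A-1)\le c_0\delta^3/\kappa$, provided $c_0$ is small. By (11), it is positive where $A(e^A-1)\ge3\delta^3/\kappa$. These two regions are end segments of $[\kappa,1/2]$, possibly empty. This proves the bounds on $A_u$. Intermediate values also give a rule within these bounds with $F=\varepsilon(A)$, and such a rule is a fixed point.

*Step 3: the risk.* An $A$-rule has $\varepsilon(A+\delta)\le R\le\varepsilon(A)+\kappa T(A)$. Within the bounds just proved, (10) gives $\kappa T(A)\le C\delta\varepsilon(A)$. Continuity transfers the estimate to $\pi_u$ for large $u$. ∎

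### A.4 Training in the Tiger Problem

Constants here depend on $p$.

*Proof of Theorem 3(b).* Repeat Steps 1 and 2 with (13) in place of (12). When $\varepsilon(A)\ge\kappa$, we have $T(A)=O(\log(1/\kappa))$. The drift is therefore negative wherever $\varepsilon(A)\ge C\kappa\log^2(1/\kappa)$. The bound $R\le\varepsilon(A)+\kappa T(A)$ finishes the proof. ∎

*Proof of Theorem 3(a).* The gaps $\Delta_k=\varepsilon_k-\varepsilon_{k+1}$ decrease in $k$. They satisfy $\Delta_k\ge\gamma\varepsilon_k$ with $\gamma=1-e^{-\delta/2}$. Let $\theta_k=u(m_u-\varepsilon_k)$, and let $P_k$ be the probability of listening at lead $k$. Then
$$\theta_k'=\kappa+R(\pi_u)-\varepsilon_k,\qquad\theta_{k+1}=\theta_k+u\Delta_k,\qquad\frac1{1+2e^{\theta_k}}\le P_k\le\frac1{1+e^{\theta_k}} .$$
Put $z=\min\{u,1/\kappa\}$ and $n=\log^*z$.

*Lower bound.* An episode ends at lead at most $k$ unless the agent listens on its first visit to lead $k$. Hence $R\ge\varepsilon_k(1-P_k)$, which gives
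$$(e^{\theta_k})'\ge\kappa e^{\theta_k}-\varepsilon_k. \tag{14}$$

Up to training time 1, the agent opens a door immediately with probability at least $1/2$, so $R\ge1/4$. Choose $k_0$ with $\varepsilon_{k_0}\le1/4$, and define
$$u_{k_0}=1,\qquad u_{k+1}=u_k+\frac{e^{u_k\Delta_k}-1}{\varepsilon_{k+1}} .$$
We claim that $\theta_k\ge0$ on $[0,u_k]$. This holds for $k_0$. If it holds for $k$, then $\theta_{k+1}\ge0$ on $[0,u_k]$ and $\theta_{k+1}(u_k)\ge u_k\Delta_k$. By (14), $e^{\theta_{k+1}}$ then stays at least 1 until $u_{k+1}$. Moreover, if $u_k\Delta_k\ge1/\kappa$, the right side of (14) for $\theta_{k+1}$ is positive at $u_k$, so $\theta_{k+1}\ge0$ forever.

The numbers $w_k=u_k\varepsilon_k$ satisfy
$$w_{k+1}=w_k+e^{u_k\Delta_k}-1-u_k\Delta_k\ge w_k+e^{\gamma w_k}-1-\gamma w_k .$$
So $w_k\to\infty$, and eventually $\gamma w_{k+1}/2\ge\exp(\gamma w_k/2)$. Hence there is $j=j(p)$ such that $u_{i+j}\Delta_{i+j}\ge\operatorname{tow}(i)$ for all $i\ge0$.

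Since $z\le\operatorname{tow}(n)$, either $u\le u_{n+j}$ or $1/\kappa\le u_{n+j}\Delta_{n+j}$. In both cases,
$$\theta_{n+j+1}(u)\ge0. \tag{15}$$
Thus $R(\pi_u)\ge\varepsilon_{n+j+1}/2\ge ce^{-n\delta}$.

*Upper bound.* If $\theta_K\ge0$, the agent stops with probability at least $1/2$ at every lead from $K$ upward. The final lead then has mean at most $K+1$, so (8) gives
$$\theta_K\ge0\ \Longrightarrow\ 1+\mathbb E\tau\le C(K+1). \tag{16}$$

Starting from $U_{-1}=0$, we construct increasing numbers $U_k$, depending only on $p$ and $k$, such that
$$\kappa\le1/U_k\ \text{ and }\ u\ge U_k\quad\Longrightarrow\quad\theta_k(u)\le-u\Delta_k/48. \tag{17}$$

Assume (17) for $k-1$ (for $k=0$ nothing is assumed), and let $\kappa U_{k-1}\le1$. Consider a time $u\ge U_{k-1}$ at which $\theta_{k+1}\ge0$. Three estimates hold:

- Each visit to a lead below $k$ ends the episode with probability at most $2e^{-u\Delta_k/48}$. By (16), the expected number of visits is $O(k+1)$.
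- A door opened at a positive lead is the less likely one with probability at most $e^{-2u\Delta_0}$.
- Once at lead $k$, the agent listens, moves outward and stops with probability at least $P_k/4$.

Combining them, and writing $\theta^+=\max\{\theta,0\}$, we obtain
$$\theta_k'\le B\big(\kappa+e^{-u\Delta_k/48}\big)-\frac{\Delta_k}{12}e^{-\theta_k^+},\qquad B=C(k+1)\ge1. \tag{18}$$

Define
$$M=U_{k-1}+\frac{48B}{\Delta_k},\qquad U_k=\frac{50Be^M}{\Delta_k},\qquad\phi=\theta_k+\frac{48B}{\Delta_k}e^{-u\Delta_k/48}.$$
Let $\chi$ solve $\chi'=-\frac{\Delta_k}{24}e^{-\chi^+}$ with $\chi(U_{k-1})=M$. The induction hypothesis gives $\theta_k(U_{k-1})\le U_{k-1}$, so $\phi\le\chi$ at time $U_{k-1}$.

Suppose $\kappa\le1/U_k$. At any time $u\ge U_{k-1}$ with $\phi=\chi$, we have $\theta_k\ge\chi-M\ge-u\Delta_k$. Hence $\theta_{k+1}\ge0$, and (18) gives
$$\phi'\le\frac{\Delta_k}{50}e^{-M}-\frac{\Delta_k}{12}e^{-\chi^+}<\chi' .$$
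Therefore $\theta_k\le\phi\le\chi$ throughout. The function $\chi$ reaches zero by time $U_{k-1}+24e^M/\Delta_k\le U_k/2$, and afterwards it has slope $-\Delta_k/24$. This proves (17).

The construction gives $U_k\le\exp(U_{k-1}+C^{k+1})$. Choose $j'\ge1$ such that $C^{k+1}+1\le\operatorname{tow}(k+j'-1)/2$ for all $k\ge0$. Induction then gives $U_k\le\operatorname{tow}(k+j')/2$.

If $n>j'$, apply (17) with $k=n-1-j'$, which is allowed because $z>\operatorname{tow}(n-1)$. By (15) and (16), $1+\mathbb E\tau\le C(n+1)$. Bounding early stops and wrong doors as above,
$$R(\pi_u)\le\varepsilon_{k+1}+C(n+1)\big(1/z+e^{-z\Delta_k/48}\big)=O(e^{-n\delta}).$$
If $n\le j'$, then (15) and (16) give $R(\pi_u)=O(1)$, which suffices. ∎

### A.5 The Clock and the Bit

*Proof of Theorem 4(a).* A policy that never listens has risk $1/2$. Otherwise, consider the times $t$ with $\Pr(\tau>t)>0$. By symmetry, listening at time $t$ is valued at
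$$F_t=\mathbb E[\kappa(\tau-t)+\ell\mid\tau>t]\in[\kappa,1/2].$$
Choose $t$ with $F_t\le e^\delta\inf_iF_i$, and write $F_t=\varepsilon(A)$. By (6), every decision taken has conditional expected loss at least $e^{-2\delta}\varepsilon(A)$. Hence
$$R\ge e^{-2\delta}\varepsilon(A)\ge\tfrac12-\tfrac A4-\delta,\qquad\kappa\,\mathbb E[\tau-t\mid\tau>t]\le2\delta\varepsilon(A).$$

The quantity $\psi=(1-2\varepsilon)\log\frac{1-\varepsilon}\varepsilon$ is convex and decreasing in $\varepsilon\in(0,1/2]$. Also $\mathbb E[\varepsilon(x_\tau)\mid\tau>t]\le\varepsilon(A)$. Jensen's inequality and (8) therefore give
$$\psi(A)-\mathbb E[\psi(x_t)\mid\tau>t]\le\delta^3\varepsilon(A)/\kappa. \tag{19}$$

Given $\tau>t$, the law of $x_t$ is supported in $[-A,A]$. It is proportional to $\cosh(x/2)\nu(x)$, where $\nu$ counts paths weighted by their survival probabilities. On its parity class, $\nu$ is even and nonincreasing in $|x|$, because both a symmetric step and a symmetric threshold preserve this property. So $\nu$ is a mixture of uniform measures on sets $\delta\{-j,-j+2,\dots,j\}$.

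If $A\ge2\delta$, each such measure has at least a quarter of its mass in $[-A/2,A/2]$. Since $\psi(A/2)\le\psi(A)/2$, the left side of (19) is then at least $\psi(A)/(8\cosh(A/2))$. By (9),
$$A^2\le\frac{A(e^A-1)}{\cosh(A/2)}\le\frac{8\delta^3}{\kappa}.$$
Thus $A\le\max\{2\delta,\sqrt{8\delta^3/\kappa}\}$, and the claim follows. ∎

*Proof of Theorem 4(b).* Take an $A$-rule with $A\ge1$. The critic has two listening values, $v_+$ for $z=s$ and $v_-$ for $z\ne s$. The actor compares $(1-\varepsilon(x))v_++\varepsilon(x)v_-$ with $\varepsilon(x)$, so it weakly prefers listening exactly when $v_+e^{|x|}+v_-\le1$. The rule is therefore a fixed point if
$$\Gamma:=v_+e^A+v_--1=0 .$$

Let $w=\rho(z\ne s)=\mathbb E_\rho\,\varepsilon(x)$. We first show that $w=\Theta(1/A)$. By (8), $1+\mathbb E\tau=\Theta(A/I)$, so it suffices to show that $\mathbb E\sum_{t\le\tau}\varepsilon(x_t)=\Theta(1/I)$. For the lower bound, leaving $(-1,1)$ takes at least $\psi(1)/I$ steps in expectation. For the upper bound, the unstopped walk satisfies
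$$\mathbb E\varepsilon(x_t)\le\mathbb Ee^{-sx_t/2}=\big(\mathbb E[1/\cosh(y/2)]\big)^t\le(1-c\delta^2)^t .$$

Given $s$, the process $e^{-sx_t}$ is a martingale. A trial from $(s,x)$ thus opens the wrong door with probability at most $e^{-A-sx}$. Its expected length is $(\mathbb E[sx_{\rm end}\mid s,x]-sx)/I\le CA/I$. Averaging over $\rho$, and using $(1-\varepsilon(x))e^{-|x|}=\varepsilon(x)$, gives
$$v_+\le e^{-A}\frac w{1-w}+\frac{CA}r,\qquad v_-\le e^{-A}\frac{1-w}w+\frac{CA}r,\qquad r=\frac I\kappa .$$
Hence $\Gamma+1\le C(1/A+Ae^{-A}+Ae^A/r)$. For a small constant $c$ and large $r$, we get $\Gamma<0$ at the threshold $A_1$ defined by $A_1e^{A_1}=cr$.

For the opposite sign, the event $\{z=s,\ |x|<1\}$ has $\rho$-probability at least $c/A$. A trial starting there ends with $sx_{\rm end}\ge A$, except with probability at most $e^{-A}$. Its expected length is therefore at least $A/(2I)$ for large $A$. Thus $v_+\ge c/r$, and $\Gamma>0$ at $A_2=\log r+C$.

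Intermediate values give a fixed point with threshold in $[A_1,A_2]$. Its risk is at most $e^{-A_1}+\kappa T(A_2)=O(r^{-1}\log r)$, which is $O(R^*)$ by (1). ∎
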